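# One Drift Step per Epoch: A Short Proof of the Dynamic Capacity Theorem for Multiplayer Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ cooperative agents communicate over a connected graph and receive rewards in $[0,1]$ that depend, in an unknown way, on their joint action. Each agent has a target reward rate, and its shortfall is called its QoS regret. Bistritz and Bambos (NeurIPS 2022) gave a distributed algorithm that works in epochs of length $E$. They proved that if the targets lie more than a margin $\varepsilon_E$ inside the capacity region, then the expected QoS regret is bounded on average over time and is $O(\sqrt t)$ at turn $t$. We give a short proof of this theorem for the same algorithm and the same margin, with a smaller bound on the time average. One deterministic inequality per epoch yields both conclusions, and the learning phase is handled by counting passes over the actions. The same Lyapunov argument proves their extension to i.i.d. communication graphs with a connected union.

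## 1 Introduction

An agent that falls behind its quality of service (QoS) target resembles a queue waiting to be served. The algorithm of Bistritz and Bambos [1] exploits this analogy. At the start of an epoch the agents freeze their QoS regrets and use them as weights. They then run successive elimination together, to find an action profile with a large weighted reward.

The proof in [1] follows a Lyapunov function from turn to turn, although the weights change only between epochs. It therefore compares the algorithm with an ideal policy that updates its weights every turn, and corrects several times for outdated weights. It also analyzes elimination arm by arm, and obtains the $O(\sqrt t)$ bound through a separate argument by contradiction.

None of these steps is needed if an epoch is treated as a single step.

- The drift over an epoch is linear in the frozen regrets, up to an additive constant (Lemma 1). This linear term is exactly what the agents optimize, so no intermediate policy appears.
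- The loss of elimination at a turn is bounded using only the number of that turn (Lemma 2). The delay shifts the clock, and no gaps or elimination times are tracked.
- Summing the drift gives one inequality with two nonnegative terms on its left side. One term gives the time average, and the other gives the $O(\sqrt t)$ bound.

Sections 5–7 prove the main result of [1], its Theorem 2. Section 8 proves its Theorem 3, on time-varying graphs. The only outside result we use is the Azuma–Hoeffding inequality. We restate the algorithms and guarantees in the form analyzed in the supplementary material of [1], and equation numbers cited from [1] refer to that text.

### 1.1 Related Work

The model, the algorithms and the theorems are due to [1], and we know of no other proof of these theorems. Liu and Fang [2] obtain $O(1)$ QoS regret with a different algorithm, in a model without explicit communication.

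Our contribution is the shorter argument, and its ingredients have a long history. Max-weight scheduling and its quadratic Lyapunov function come from Tassiulas and Ephremides [3]. Multi-slot drift, and reading two kinds of stability from one telescoping sum, are standard in Neely's framework [4]. Queue weights are frozen over frames in the learning algorithms of [5, 6], and [6] measures drift by epochs. The drift argument is also a form of Blackwell's approachability argument [7], which [8] combines with regret minimization in blocks.

Successive elimination is from [9], and we use the textbook clean event argument [10]. Lancewicki et al. [11] observe that with $S$ arms and delay $d$, elimination needs about $Sv+d$ turns to see $v$ samples of each arm. Section 6.2 turns this observation into a direct bound. Splitting dependent samples into residue classes, as in Section 8, is done in [1] and goes back to Hoeffding [12].

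## 2 Problem Formulation

In the game $\mathcal G$, each of $N$ agents has $K$ actions. At turn $t\ge1$ the agents play a profile $\boldsymbol a(t)$, and agent $n$ observes its reward $r_n(t)\in[0,1]$. Let $\mathcal H_t$ be the history just before these rewards are drawn, including $\boldsymbol a(t)$ and all random choices made so far. We assume that

$$\mathbb E\{\boldsymbol r(t)\mid\mathcal H_t\}=\boldsymbol\mu(\boldsymbol a(t))$$

for an unknown function $\boldsymbol\mu$. We write $x^+=\max\{x,0\}$, and logarithms are natural.

**Definition 1.** Given targets $\boldsymbol\lambda\in[0,1]^N$, the QoS regret of agent $n$ is

$$R_n(t)=\Big(\lambda_nt-\sum_{\tau=1}^t r_n(\tau)\Big)^+ .$$

**Definition 2.** With $p$ ranging over distributions on profiles, let

$$\sigma(\boldsymbol\lambda)=\max_p\min_n\Big(\sum_{\boldsymbol a}p(\boldsymbol a)\mu_n(\boldsymbol a)-\lambda_n\Big).$$

Let $C_\varepsilon(\mathcal G)=\{\boldsymbol\lambda:\sigma(\boldsymbol\lambda)>\varepsilon\}$. The (open) dynamic capacity region is $C(\mathcal G)=C_0(\mathcal G)$.

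The agents communicate over a connected graph $G$ with self-loops and diameter $d(G)$. The communication matrix $W$ is row-stochastic, and $W_{nm}>0$ exactly when $n$ and $m$ are neighbors.

Fix an integer $D\ge d(G)$ and let $\boldsymbol b$ be the first row of $W^D$. Then $\sum_nb_n=1$. Each $b_n$ is a convex combination of entries of the positive matrix $W^{d(G)}$, so it is bounded below by a positive constant that does not depend on $D$.

## 3 The Algorithm

Fix an integer $E\ge2$ and a constant $S_0>0$, and let $S=\min\{\lceil S_0\log E\rceil,K^N,E\}$. Epoch $e\ge0$ consists of turns $eE+1,\dots,(e+1)E$. We write $R_n^e=R_n(eE)$.

**Algorithm 1** (from [1]). Each epoch starts afresh and runs as follows.

1. *List.* Draw profiles $\boldsymbol a^1,\dots,\boldsymbol a^S$ independently and uniformly, each agent drawing its own coordinates. If $S=K^N$, list all profiles instead. Entries are identified by their indices, and all are initially active.

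2. *Signals.* The signal of turn $t$ is $Y_t=\sum_nb_nR_n^er_n(t)$. After $D$ rounds of averaging with $W$, agent 1 holds $Y_t$, and $D$ rounds of flooding pass it to everyone. It is available at the end of turn $t+2D$. The scale $M=\sum_nb_nR_n^e$ arrives in the same way with the first signal.

3. *Intervals.* Let $v_i$ count the signals received from this epoch's plays of entry $i$, and let $\hat\mu_i$ be their mean, or $0$ if there are none. The interval of entry $i$ is
$$\hat\mu_i\pm\frac{c}{\sqrt{\max\{v_i,1\}}},\qquad c=M\sqrt{2\log E}.$$

4. *Passes.* Play each active entry once, in order. Then delete every entry whose interval lies strictly below that of another active entry. Repeat until the epoch ends.

Nothing is deleted before the first signal arrives, so $M$ is not needed earlier. All agents receive the same signals and hence keep the same active entries.

## 4 QoS Regret Guarantees

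Let $\Delta=\log E/\sqrt E$. For a probability vector $\boldsymbol\alpha$ on the agents, let

$$\mathcal A^*(\boldsymbol\alpha)=\Big\{\boldsymbol a:\ \boldsymbol\alpha\cdot\boldsymbol\mu(\boldsymbol a)\ge\max_{\boldsymbol a'}\boldsymbol\alpha\cdot\boldsymbol\mu(\boldsymbol a')-\Delta\Big\},\qquad m^*=\min_{\boldsymbol\alpha}|\mathcal A^*(\boldsymbol\alpha)|\ge1 .$$

The margin of [1, (38)] is

$$\varepsilon_E=\frac{33(S_0+1)\log E}{\sqrt E}+\frac{2D}{E}+E^{-S_0m^*/K^N}.\tag{1}$$

Let $u_n^e\in[0,E]$ be the total reward of agent $n$ in epoch $e$. Let $\mathcal F_e$ be the history through turn $eE$, before the new list is drawn. The first lemma holds on every sample path, for any algorithm.

**Lemma 1.** Let $\Phi_n(x)=\frac12x^2+(1-\lambda_n)Ex$. Then

$$\Phi_n(R_n^{e+1})-\Phi_n(R_n^e)\le R_n^e(\lambda_nE-u_n^e)+\lambda_nE^2 .$$

The second lemma is the only place where the algorithm is used.

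**Lemma 2.** Let $w_n=b_nR_n^e$ and $\|\boldsymbol w\|=\sum_nw_n$. Under Algorithm 1,

$$\frac1E\,\mathbb E\{\boldsymbol w\cdot\boldsymbol u^e\mid\mathcal F_e\}\ge\max_{\boldsymbol a}\boldsymbol w\cdot\boldsymbol\mu(\boldsymbol a)-\varepsilon_E\|\boldsymbol w\| .$$

**Theorem 1.** Let the agents run Algorithm 1 with $\boldsymbol\lambda\in C_{\varepsilon_E}(\mathcal G)$. Put $\delta=\sigma(\boldsymbol\lambda)-\varepsilon_E>0$, $\bar\lambda=\boldsymbol b\cdot\boldsymbol\lambda$ and $\lambda_{\max}=\max_n\lambda_n$. Then for every $T\ge1$,

$$\frac1T\sum_{t=0}^{T-1}\sum_{n=1}^Nb_n\mathbb E\{R_n(t)\}\le\frac{(1+\delta)\bar\lambda E}{\delta}\le\frac{\min\{1,2\lambda_{\max}\}E}{\delta},\tag{2}$$

and for every $n$ and $t$,

$$\mathbb E\{R_n(t)\}\le3\sqrt{Et/b_n}.\tag{3}$$

In particular:

1. For fixed $E$, every agent has $O(1)$ time-averaged expected QoS regret (strong stability), and $\mathbb E\{R_n(t)\}=O(\sqrt t)$.
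2. Take instead any $\boldsymbol\lambda\in C(\mathcal G)$, and let $E=E_T\to\infty$ with $E_T=o(T)$, $D=o(E_T)$ and $S_0$ fixed. For large $T$, the time averages are $O(E_T)$ and $\mathbb E\{R_n(t)\}=O(\sqrt{E_Tt})$. Hence $\mathbb E\{R_n(T)\}/T\to0$ (mean rate stability).

The bound in [1, (49)] is

$$\frac{1+\big(1+\lambda_{\max}-\lambda_{\min}+\varepsilon_E(1-\lambda_{\min})\big)E}{\delta},$$

where $\lambda_{\min}=\min_n\lambda_n$. This exceeds $E/\delta$, so (2) implies it. The remaining assertions give the conclusions (54)–(57) of [1].

## 5 Proof of Lemma 1

Drop the index $n$ and put $y=\lambda E-u^e$. Let $x=\lambda eE-\sum_{\tau\le eE}r(\tau)$, so that the two regrets are $R=x^+$ and $R'=(x+y)^+$. Then

$$\Phi(R')-\Phi(R)\underset{(a)}{\le}yR'+(1-\lambda)E(R'-R)=yR+(E-u^e)(R'-R)\underset{(b)}{\le}yR+\lambda E^2 .$$

Step (a) holds because $\frac12(x^+)^2$ is convex with derivative $x^+$. Step (b) holds because $0\le E-u^e\le E$ and $R'-R\le\lambda E$. ∎

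## 6 Proof of Lemma 2

Condition on $\mathcal F_e$ and number the turns of the epoch $1,\dots,E$. Write $f(\boldsymbol a)=\boldsymbol w\cdot\boldsymbol\mu(\boldsymbol a)\in[0,\|\boldsymbol w\|]$ and $f^*=\max_{\boldsymbol a}f(\boldsymbol a)$. Since $\mathbb E\{\boldsymbol w\cdot\boldsymbol r(t)\mid\mathcal H_t\}=f(\boldsymbol a(t))$, we must show that the loss

$$\ell=\sum_{t=1}^E\big(f^*-f(\boldsymbol a(t))\big)\le E\|\boldsymbol w\|$$

has expectation at most $\varepsilon_EE\|\boldsymbol w\|$.

This is trivial if $\boldsymbol w=0$ or $\varepsilon_E\ge1$. Otherwise (1) forces $E\ge3$ and $S_0\log E<E$, so $S$ equals $K^N$ or $\lceil S_0\log E\rceil$.

### 6.1 The clean event

We use the following form of the Azuma–Hoeffding inequality [12, 13].

> **(AH)** Let $(\mathcal K_j)$ be a filtration and let $X_j\in[0,M]$ be $\mathcal K_{j+1}$-measurable. Suppose that whether index $j$ is selected is determined by $\mathcal K_j$. Fix $v\ge1$. The probability that at least $v$ indices are selected, and the sum of $X_j-\mathbb E\{X_j\mid\mathcal K_j\}$ over the first $v$ of them exceeds $M\sqrt{2v\log E}$ in absolute value, is at most $2E^{-4}$.

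This is the usual bound $2\exp(-2x^2/(vM^2))$ for a deviation of size $x$, applied to the selected martingale differences padded with zeros.

Call the epoch *clean* if both of the following hold.

- **(A)** Some listed profile has $f(\boldsymbol a^i)\ge f^*-\Delta\|\boldsymbol w\|$.
- **(B)** At all times, the interval of each entry $i$ contains $f(\boldsymbol a^i)$.

If all profiles are listed, (A) is certain. Otherwise it fails with probability at most $(1-m^*/K^N)^S\le E^{-S_0m^*/K^N}$.

For (B), an entry without samples has the interval $[-c,c]$, and $c\ge\|\boldsymbol w\|$. For the other entries, apply (AH) to the signals $Y_t$ of each entry $i$ and to each $v\le E$. A union bound shows that (B) fails with probability at most $2SE\cdot E^{-4}\le2E^{-2}$.

### 6.2 Counting passes

Suppose the epoch is clean. By (B), a best listed entry $i^*$ is never deleted. Suppose that entry $i$ survives a deletion step at which every active entry has at least $v\ge1$ samples. The intervals of $i$ and $i^*$ have length at most $2c/\sqrt v$, and the first is not strictly below the second. Hence

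$$f(\boldsymbol a^{i^*})-f(\boldsymbol a^i)\le4c/\sqrt v.\tag{4}$$

We claim that (4) holds for the entry played at any turn $t\ge2D+(v+1)S$. A pass lasts at most $S$ turns, so the latest deletion step took place at the end of a turn $\tau\ge t-S\ge2D+vS$. The first $v$ passes ended by turn $vS$, so their signals had arrived by the end of turn $\tau$. Every entry still active was played in each of those passes, which proves the claim.

Charge $\|\boldsymbol w\|$ to each turn $t<2D+2S$. Split the later turns into blocks of at most $S$ turns, using (4) with $v=1,2,\dots$ on successive blocks. Together with (A), this gives

$$\ell\le(E\Delta+2D+2S)\|\boldsymbol w\|+\sum_{1\le v\le E/S}\frac{4cS}{\sqrt v}\le(E\Delta+2D+2S)\|\boldsymbol w\|+8c\sqrt{SE}.\tag{5}$$

### 6.3 Concluding the proof

Use (5) with $c=\|\boldsymbol w\|\sqrt{2\log E}$ on the clean event, and $\ell\le E\|\boldsymbol w\|$ off it. We obtain

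$$\frac{\mathbb E\{\ell\}}{E\|\boldsymbol w\|}\le\Big[\Delta+\frac{2S}{E}+8\sqrt{\frac{2S\log E}{E}}+\frac2{E^2}\Big]+\frac{2D}E+E^{-S_0m^*/K^N}.$$

Let $g=\sqrt{S_0+1}\,\log E/\sqrt E$. Since $E\ge3$ and $S\le\min\{E,(S_0+1)\log E\}$, the four terms in brackets are at most $g$, $2g$, $12g$ and $g$. Their sum is at most $16g$, which is less than the first term of (1). ∎

## 7 Proof of Theorem 1

### 7.1 One telescoping sum

Let $L_e=\sum_nb_n\Phi_n(R_n^e)$, so $L_e\ge0$ and $L_0=0$. Averaging over a maximizing $p$ in Definition 2 shows that every $\boldsymbol w\ge0$ satisfies

$$\max_{\boldsymbol a}\boldsymbol w\cdot\boldsymbol\mu(\boldsymbol a)\ge\boldsymbol w\cdot\boldsymbol\lambda+(\delta+\varepsilon_E)\|\boldsymbol w\|.\tag{6}$$

With $w_n=b_nR_n^e$, we therefore have

$$\mathbb E\{L_{e+1}-L_e\mid\mathcal F_e\}\underset{(a)}{\le}E\,\boldsymbol w\cdot\boldsymbol\lambda-\mathbb E\{\boldsymbol w\cdot\boldsymbol u^e\mid\mathcal F_e\}+\bar\lambda E^2\underset{(b)}{\le}-\delta E\|\boldsymbol w\|+\bar\lambda E^2,$$

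where (a) is Lemma 1, and (b) combines Lemma 2 with (6).

Put $q_e=\sum_nb_n\mathbb E\{R_n^e\}$. Taking expectations and summing over $e<k$ gives

$$\mathbb E\{L_k\}+\delta E\sum_{e<k}q_e\le k\bar\lambda E^2.\tag{7}$$

This holds for every $k$, since the algorithm can be continued past turn $T$. We pass from epochs to turns using

$$R_n(kE+j)\le R_n^k+\lambda_nj.\tag{8}$$

### 7.2 Bounding the time average

Dropping the first term of (7) gives $\sum_{e<k}q_e\le k\bar\lambda E/\delta$. For $T=kE+j$ with $0\le j<E$, it follows that

$$\sum_{t=0}^{T-1}q_{\lfloor t/E\rfloor}=(E-j)\sum_{e<k}q_e+j\sum_{e<k+1}q_e\le\frac{T\bar\lambda E}{\delta}.$$

By (8), the left side of (2) is then at most $\bar\lambda E/\delta+\bar\lambda E$. The second inequality in (2) follows from $\delta\le1-\lambda_{\max}$.

### 7.3 Bounding the regret at every turn

Dropping the second term of (7) gives $b_n\mathbb E\{(R_n^k)^2\}\le2kE^2$. Let $t=kE+j$ with $0\le j<E$, so that $j\le\sqrt{Et}$. By (8) and Jensen's inequality,

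$$\mathbb E\{R_n(t)\}\le\sqrt{2Et/b_n}+\sqrt{Et}\le3\sqrt{Et/b_n},$$

which is (3).

Assertion 1 follows because the $b_n$ are positive. In assertion 2 we have $\varepsilon_{E_T}\to0$, so $\delta\ge\sigma(\boldsymbol\lambda)/2$ for large $T$. The $b_n$ stay bounded away from zero, so (2) and (3) give the claim. ∎

## 8 Time-Varying Stochastic Communication Graph

With random graphs, the averaging weights become random. We regard them as noise in the signals and keep their means in the Lyapunov function. Lemma 1 and Section 7 then need no change.

**Definition 3.** The communication matrices $W(t)$ are i.i.d. and row-stochastic with positive diagonals, and their positive entries mark the links present at turn $t$. The links that occur with positive probability form a connected graph. The history $\mathcal H_t$ now includes the matrices before turn $t$, and $(W(s))_{s\ge t}$ is independent of the pair $(\mathcal H_t,\boldsymbol r(t))$.

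Let $U=\mathbb E\{W(t)\}$ and let $\kappa$ be the smallest entry of $U^N$, so that $0<\kappa\le1/N$. Take $D\ge N$, and let $\boldsymbol b$ now be the first row of $U^D$. As in Section 2, $b_n\ge\kappa$ for all $n$.

**Algorithm 2** (from [1]) differs from Algorithm 1 in three ways.

1. The signal is $Y_t=\sum_n\beta_n(t)R_n^er_n(t)$, where $\boldsymbol\beta(t)$ is the first row of $W(t+D-1)\cdots W(t)$. Agent 1 floods it during the next $D$ turns.
2. The scale is $M=\max_nR_n^e$, which is flooded during the first $D$ turns of the epoch.
3. The intervals use $c=M\sqrt{2D\log E}$.

If a flood fails, we assume nothing about the agents' choices for the rest of that epoch.

**Theorem 2.** Under Definition 3, let the agents run Algorithm 2 with $D\ge N$. Define $m^*$ using $\Delta=\log E\sqrt{D/E}$, and replace (1) by

$$\varepsilon_E=\frac{18}{\kappa}\sqrt{S_0+1}\,\log E\sqrt{\frac DE}+NE\exp\Big(-\frac{\kappa D}{2N}\Big)+E^{-S_0m^*/K^N}.\tag{9}$$

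Then (2), (3) and assertion 1 of Theorem 1 hold for $\boldsymbol\lambda\in C_{\varepsilon_E}(\mathcal G)$. Assertion 2 holds with $D=\lceil S_1\log^2E\rceil$, for any fixed $S_1>0$.

### 8.1 Proof of Theorem 2

The stated choice of $D$ makes (9) tend to zero as $E\to\infty$. It therefore suffices to prove Lemma 2 with the margin (9). As before, assume $\boldsymbol w\ne0$ and $\varepsilon_E<1$, which forces $E\ge3$, $D<E$ and $S_0\log E<E$. Note that $\|\boldsymbol w\|\le M\le\|\boldsymbol w\|/\kappa$.

The bound for (A) is unchanged. We add to the clean event the requirement that every flood needed in the epoch succeeds.

#### 8.1.1 Communication failures

A message passes from $n$ to $m$ during $N$ given turns if the $(m,n)$ entry of the product of their matrices is positive. This entry lies in $[0,1]$ and has mean at least $\kappa$, so it is positive with probability at least $\kappa$.

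Disjoint blocks of turns are independent. Thus a flood of $D$ turns misses a given agent with probability at most $(1-\kappa)^{\lfloor D/N\rfloor}\le\exp(-\kappa D/(2N))$.

At most $E$ floods are needed: one from an agent that attains $M$, and one for each signal due within the epoch. The probability that any of them fails is at most the second term of (9).

#### 8.1.2 The intervals

The signal $Y_t\in[0,M]$ is $\mathcal H_{t+D}$-measurable, and Definition 3 gives $\mathbb E\{Y_t\mid\mathcal H_t\}=f(\boldsymbol a(t))$. Hence (AH) applies along each residue class of turns modulo $D$, selecting the turns at which all agents use entry $i$. This is true whether or not the signals are delivered.

There are $S$ entries and at most $E$ pairs of a class and a sample count. So, except with probability $2E^{-2}$, none of the deviations in (AH) occurs.

Suppose that this is the case and that all floods succeed. If the first $v$ signals of entry $i$ include $h_s$ from class $s$, their sum differs from $vf(\boldsymbol a^i)$ by at most

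$$\sum_{s=1}^DM\sqrt{2h_s\log E}\le M\sqrt{2Dv\log E}=c\sqrt v,$$

by the Cauchy–Schwarz inequality. Thus (B) holds.

#### 8.1.3 Concluding the proof

On the clean event the agents agree, so (5) holds with the new $c$ and $\Delta$. Therefore $\mathbb E\{\ell\}/(E\|\boldsymbol w\|)$ is at most the last two terms of (9) plus

$$\Delta+\frac{2D}E+\frac{2S}E+\frac8\kappa\sqrt{\frac{2DS\log E}{E}}+\frac2{E^2}.$$

With $g=\sqrt{S_0+1}\,\log E\sqrt{D/E}$, these five terms are at most $g$, $2g$, $2g$, $12g/\kappa$ and $g$. Their sum is at most $18g/\kappa$, as required. ∎

### 8.2 Recovering the original statement

Theorem 3 of [1] takes $D=\lceil S_1\log^2E\rceil\ge N$. Its margin is

$$\varepsilon_E'=\frac1{\kappa_1}\Big[\frac{\sqrt{2S_1}(64S_0+1)\log^2E}{\sqrt E}+\frac{14S_0S_1\log^3E}{E}+E^{1-S_1\kappa_0\log E}+E^{-S_0m^*/K^N}\Big],$$

for some $\kappa_0,\kappa_1>0$ depending on the law of $W(t)$. We take $\kappa_0=\kappa/(2N)$ and $\kappa_1=\kappa/18$, so that $b_n\ge\kappa_0$ and $N\le1/\kappa_1$.

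If $C_{\varepsilon_E'}(\mathcal G)$ is nonempty, then $\varepsilon_E'<1$. The third term then forces $S_1\log E>1/\kappa_0\ge2$, and so $D\le2S_1\log^2E$. Comparing term by term with (9) gives $\varepsilon_E\le\varepsilon_E'$.

Our $\delta$ is thus at least $\delta'=\sigma(\boldsymbol\lambda)-\varepsilon_E'$. Consequently (2) implies the bound $\big(1+(2+\varepsilon_E')\lambda_{\max}E\big)/\delta'$ stated in [1, (62)], and Theorem 2 gives the stability conclusions that accompany it.
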